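# Sharp Fixed-time Settling Bounds for Analytic Deterministic and Stochastic Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how long a fixed-time stable discrete-time (DT) system can take to settle when its dynamics are real analytic. The $n$-dimensional state ranges over a connected domain, and the origin is an equilibrium for every value of the switching signal or the i.i.d. noise. For $m$ modes, it is first shown that finite-time convergence under every periodic switching forces convergence under arbitrary switching, by a deadline depending only on $n$ and $m$. For stochastic systems, reaching the origin with positive probability from a set of initial states of positive measure is shown to be equivalent to fixed-time stability in probability. If the noise has a density on a connected domain, the state then vanishes after $n$ steps. If the noise is a mixture of $m\ge2$ atoms or such densities and $n\ge2$, the largest finite almost sure deadline is a tower of $\lfloor n/2\rfloor-1$ exponentials. Its top entry is $m+O(\log m)$ for even $n$ and of order $m^3$ for odd $n$, as $m$ grows. The lower bounds are realized by polynomial systems, and a tower of height proportional to $n$ persists for quadratic systems driven by a fair coin.

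## I. Introduction

Stability theory ranks systems by the guarantees they give on convergence. Finite-time stability [1] ensures that the state reaches the equilibrium exactly. Fixed-time stability [2] adds a bound on the settling time that is valid for all initial conditions. The value of this notion is that the bound is known before the system starts. It is therefore natural to ask when such a bound exists, how large it can be, and how noise changes it.

For DT systems, Lyapunov conditions for finite-time stability were given in [3], [4]. Tatari and Modares [5] introduced deterministic and stochastic fixed-time stability for these systems and gave sufficient conditions. They also exhibited a Lyapunov certificate that fails once noise is added, without deciding whether the property itself is lost. Rubaiyat and Poveda [6] recently developed more general finite-horizon certificates, in which the horizon is part of the hypothesis. These works do not say how large the horizon may have to be.

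For linear systems the answer is classical. By Levitzki's theorem [7], if every product from a family of $n\times n$ matrices is nilpotent, then every product of $n$ factors is zero. Thus periodic switching decides the question, and $n$ steps always suffice. Linear dead-beat theory has been extended to constrained switching [8] and to feedback design [9]. For polynomial systems, symbolic dead-beat tests are available [10], and a single nilpotent polynomial map vanishes after $n$ iterations [11]. Tower and Ackermann bounds appear in the different problem of testing whether an output vanishes along the trajectories from a given state [12], [13]. To our knowledge, neither a counterpart of Levitzki's theorem nor the order of the worst settling time was known for nonlinear systems with switching or noise.

This paper supplies both for analytic systems, a class that includes polynomial, trigonometric and tanh-network models. Let $N(n,m)$ be the largest finite almost sure deadline of an analytic system with $n$ states whose noise has $m$ components. A Gaussian law has one component, and a law with $m$ values has $m$. The main result, Theorem 6, gives $N(n,1)=n$ and, for all $h\ge0$ and $m\ge2$,

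$$\exp_h(m-2)\le N(2h+2,m)\le\exp_h\big(m+5\log(2m)\big),\tag{1}$$

$$\exp_h\big(\lfloor (m-1)/3\rfloor^3\big)\le N(2h+3,m)\le\exp_h\big(12m^3\big),\tag{2}$$

where $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Hence every two additional states cost one exponential. With 14 states, a deadline is at most 14 under Gaussian noise, but it can be finite and larger than $2^{65536}$ under a fair coin.

The rest of the paper proceeds as follows. Section II proves the periodic test and the upper bounds for deterministic systems. Section III proves the lower bounds. Section IV treats stochastic systems, and Section V gives examples.

**Notations:** Logarithms have base 2. A word is a finite string of letters, and $\varnothing$ is the empty word. A factor of a word is a block of consecutive letters. The rank of a smooth map is the maximum rank of its Jacobian. "Analytic" means real analytic, and "positive measure" refers to Lebesgue measure. The following standard fact [14] is used throughout.

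**(Z)** An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.

Applied to Jacobian minors, (Z) shows that an analytic map on a connected open set attains its rank on every nonempty open subset.

## II. Fixed-time Stability for Deterministic Analytic Discrete-time Systems

Consider the switched and perturbed DT system

$$y(k+1)=F_{a(k)}(y(k),\theta(k)),\qquad \theta(k)\in U_{a(k)}.\tag{3}$$

The state lies in a connected open set $\mathcal D\subseteq\mathbb R^n$ containing the origin. For each mode $a$, the set $U_a\subseteq\mathbb R^{l_a}$ is nonempty, connected and open, and $F_a:\mathcal D\times U_a\to\mathcal D$ is analytic with $F_a(0,\theta)=0$. The case $l_a=0$ is allowed and describes an unperturbed mode.

The modes are regarded as letters. For a word $w=a_1\cdots a_k$, put $U_w=U_{a_1}\times\dots\times U_{a_k}$. Let $\Phi_w:\mathcal D\times U_w\to\mathcal D$ give the state reached by applying $a_1,\dots,a_k$ in this order. Let $r(w)$ be the rank of $\Phi_w$ with respect to all its variables.

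**Definition 1** *(Deadline).* System (3) has a deadline if $\Phi_w\equiv0$ for all words of some length. The least such length is its deadline $K^*$.

With finitely many modes and perturbations confined to compact sets, a deadline implies Lyapunov stability by continuity. It therefore gives fixed-time stability on all of $\mathcal D$.

**Definition 2** *(Periodic settling).* System (3) is periodically settling if, for every nonempty word $v$, there is a $k$ with $\Phi_{v^k}\equiv0$.

**Remark 1.** For unperturbed modes, Definition 2 holds as soon as each periodic switching signal brings a set of initial states of positive measure to the origin. The times may depend on the state. Indeed, one of the countably many maps $\Phi_{v^k}$ then vanishes on a set of positive measure, and (Z) applies.

The following three lemmas are needed for the upper bounds.

**Lemma 1.** *For all words $u,v,w,x$:*

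1. *$r(\varnothing)=n$, and $r(w)=0$ if and only if $\Phi_w\equiv0$. Every factor of a word of positive rank has positive rank.*
2. *$r(uv)\le r(v)$.*
3. *If $r(uv)=r(v)$, then $r(uvx)=r(vx)$.*

**Proof.** A map of rank zero on a connected open set is constant, and the origin is an equilibrium. This gives 1). Next, $\Phi_{uv}=\Phi_v\circ\beta$, where $\beta(y,\theta_u,\theta_v)=(\Phi_u(y,\theta_u),\theta_v)$. The chain rule gives 2).

For 3), let $\rho=r(uv)=r(v)$. The case $\rho=0$ follows from 1). Otherwise choose a point $\xi$ at which the Jacobian of $\Phi_{uv}$ has rank $\rho$. The Jacobian of $\Phi_v$ has its maximal rank $\rho$ at $\beta(\xi)$, and hence nearby. By the constant rank theorem, $\Phi_v$ maps an open neighborhood $O$ of $\beta(\xi)$ submersively onto an embedded $\rho$-dimensional manifold $\Sigma$.

Choose an open neighborhood $O'\subseteq\beta^{-1}(O)$ of $\xi$ on which the Jacobian of $\Phi_{uv}$ has rank $\rho$. Then $\Sigma'=\Phi_{uv}(O')$ is open in $\Sigma$. Put $O''=O\cap\Phi_v^{-1}(\Sigma')$. Both $\Phi_{uv}:O'\to\Sigma'$ and $\Phi_v:O''\to\Sigma'$ are surjective submersions. Hence $\Phi_{uvx}$ on $O'\times U_x$ and $\Phi_{vx}$ on $O''\times U_x$ both have the rank of $\Phi_x$ restricted to $\Sigma'\times U_x$. By (Z), these local ranks equal $r(uvx)$ and $r(vx)$. $\square$

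**Lemma 2.** *Let (3) be periodically settling. If $r(c)>0$ and $uc\ne\varnothing$, then $r(cuc)<r(c)$.*

**Proof.** Otherwise $r(cu\,c)=r(c)$. Appending $(uc)^k$ and using Lemma 1 gives $r(c(uc)^{k+1})=r(c(uc)^k)$ for every $k\ge0$. Therefore $r((uc)^k)\ge r(c(uc)^k)=r(c)>0$ for every $k$, which contradicts Definition 2. $\square$

Call a word $av$, where $a$ is a letter, *essential* if $r(av)<r(v)$. Let $\operatorname{dep}(w)$ be the number of essential suffixes of $w$. Lemma 1 has three immediate consequences.

- **(E1)** Every nonempty prefix of an essential word is essential.
- **(E2)** $\operatorname{dep}(w)\le n-r(w)$.
- **(E3)** If $c$ is a suffix of $w$, then $\operatorname{dep}(c)\le\operatorname{dep}(w)$, and equality implies $r(c)=r(w)$.

Let $\mathcal W_j$ be the set of words of positive rank all of whose factors $x$ satisfy $\operatorname{dep}(x)\le j$. This set is closed under taking factors. Let $P_j$ be its cardinality, and let $T_j$ be one plus the supremum of the lengths of its words. By (E2), $\mathcal W_{n-1}$ consists of all words of positive rank. Thus a deadline exists exactly when $T_{n-1}$ is finite, and then

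$$K^*=T_{n-1}.\tag{4}$$

In a periodically settling system, Lemma 2 with $c=\varnothing$ shows that every letter is essential. Hence $\mathcal W_0=\{\varnothing\}$ and $P_0=T_0=1$.

**Lemma 3.** *Let (3) be periodically settling. Every $w\in\mathcal W_{j+1}$ can be written as $w=z_1\cdots z_tz$ with $t\ge0$, where $z\in\mathcal W_j$ and each $z_i$ is a word of $\mathcal W_j$ followed by one letter. The longest essential suffixes $c_i$ of the $z_i$ have the following properties:*

1. *$r(z_1\cdots z_i)=r(z_i)=r(c_i)>0$.*
2. *The words $c_1,\dots,c_t$ are distinct.*
3. *If $j\ge1$, then $c_i=axb$ for letters $a,b$ and some $x\in\mathcal W_{j-1}$.*

**Proof.** Repeatedly remove the shortest prefix $z_i$ that is not in $\mathcal W_j$, until the remainder is in $\mathcal W_j$. Each $z_i$ has positive rank, so it has a factor $x$ with $\operatorname{dep}(x)\ge j+1$. By minimality this factor is a suffix. Therefore

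$$j+1\le\operatorname{dep}(z_i)=\operatorname{dep}(c_i)\le\operatorname{dep}(z_1\cdots z_i)\le j+1,$$

and (E3) gives 1).

Suppose $c_i=c_k=c$ with $i<k$. Then $z_1\cdots z_k$ has a suffix $cuc$, and Lemma 2 gives the contradiction $r(c)=r(z_1\cdots z_k)\le r(cuc)<r(c)$. This proves 2).

If $j\ge1$, then $c_i$ has at least two letters, say $c_i=axb$, and $ax\in\mathcal W_j$. For every prefix $x'$ of $x$, the word $ax'$ is essential by (E1). Hence $\operatorname{dep}(x')=\operatorname{dep}(ax')-1\le j-1$. Every factor of $x$ is a suffix of such an $x'$, so $x\in\mathcal W_{j-1}$. $\square$

The following theorem is the analytic counterpart of Levitzki's theorem.

**Theorem 1.** *Suppose that (3) has $m<\infty$ modes. It has a deadline if and only if it is periodically settling. In that case $K^*\le n$ if $m=1$ or $n=1$, and $K^*\le m+1$ if $n=2$. For all $n,m\ge2$, one has $K^*\le B_n$, where*

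$$B_2=m+5\log(2m),\qquad B_3=12m^3,\qquad B_{n+2}=2^{B_n}.\tag{5}$$

**Proof.** Necessity is clear, so assume periodic settling. For $n=1$, (4) gives $K^*=1$. For a single mode $a$, Lemma 1 shows that $r(a^k)$ decreases strictly until it becomes constant. The constant is zero, so $r(a^n)=0$. Now let $n,m\ge2$. The rest of the proof has three parts.

*Part 1: the set $\mathcal W_1$.* Draw an arc $a\to b$ when $ab\in\mathcal W_1$. Since $b$ is essential, $ab$ is then not essential, so $r(ab)=r(b)>0$. A cycle $a_1\to\dots\to a_s\to a_1$ would give, by Lemma 1,

$$r(a_1\cdots a_sa_1)=r(a_2\cdots a_sa_1)=\dots=r(a_1)>0,$$

contrary to Lemma 2. The letters can therefore be ordered so that every word in $\mathcal W_1$ is strictly increasing. Hence $P_1\le2^m$ and $T_1\le m+1\le B_2$. This settles $n=2$.

*Part 2: a recursion.* Let $j\ge1$ and $Q=m^2P_{j-1}$. In Lemma 3 one has $t\le Q$. Consequently,

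$$T_{j+1}\le(Q+1)T_j,\qquad P_{j+1}\le\sum_{t=0}^{Q}(mP_j)^tP_j\le(mP_j)^{Q+1}.$$

In particular, all these numbers are finite, and $2m^2P_{j+1}\le(2m^2P_j)^{Q+1}$. Put $\tau_j=\max\{T_j,\log(2m^2P_j)\}$. Since $Q+1\le2m^2P_{j-1}$, it follows that

$$\tau_{j+1}\le2m^2P_{j-1}\,\tau_j\le2^{\tau_{j-1}}\tau_j.\tag{6}$$

*Part 3: solving the recursion.* Part 1 gives $\tau_1\le m+1+2\log m\le3m$. Since $B_4=32m^52^m$, the first inequality in (6) yields

$$\tau_2\le6m^3=B_3/2,\qquad \tau_3\le12m^52^m\le B_4/2.$$

One has $B_3\ge2B_2$, because $B_2\le6m$, and also $B_4\ge2B_3$. Moreover, $B_{i+1}\ge2B_i$ implies $B_{i+3}\ge B_{i+2}^2\ge2B_{i+2}$. Thus $B_{i+1}\ge B_i^2$ for all $i\ge4$.

Let $j\ge3$, and assume $\tau_{j-1}\le B_j/2$ and $\tau_j\le B_{j+1}/2$. Then (6) gives

$$\tau_{j+1}\le B_{j+2}^{1/2}\,B_{j+1}/2\le B_{j+2}/2.$$

By induction and (4), $K^*\le\tau_{n-1}\le B_n$ for $n\ge3$. $\square$

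**Remark 2.** Rank arguments on long products are familiar for matrices [15]. Lemma 2 alone shows that a word of positive rank avoids the $n$-th Zimin pattern, defined by $Z_1=x_1$ and $Z_{i+1}=Z_ix_{i+1}Z_i$. The longest words avoiding this pattern have lengths that are towers of height $n-O(1)$ [16]. The third assertion of Lemma 3 is what halves the height.

For polynomial systems, a bound on the degree can replace the bound on the number of modes.

**Theorem 2.** *Let $\mathcal D=\mathbb R^n$, and let the modes be any family, possibly infinite, of unperturbed polynomial maps of degree at most $\delta\ge1$. Then (3) has a deadline if and only if it is periodically settling. In that case $K^*\le H_{n-1}$, where*

$$H_0=1,\qquad H_{j+1}=H_j\Big(1+\big(n\delta^{H_j}+1\big)^{n^2+n}\Big).$$

**Proof.** Necessity is clear. Assume periodic settling and $T_j\le H_j$, and decompose $w\in\mathcal W_{j+1}$ as in Lemma 3. For each $i$, choose a point $y_i$ and a nonzero minor of order $r(z_i)$ of the Jacobian $D\Phi_{z_1\cdots z_i}(y_i)$. For $(y,M)\in\mathbb R^n\times\mathbb R^{n\times n}$, let $p_i(y,M)$ be the minor of $D\Phi_{z_i}(y)M$ with the same rows and columns. This is a polynomial of degree at most $n\delta^{H_j}$. Put

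$$\xi_k=\big(\Phi_{z_1\cdots z_{k-1}}(y_k),\,D\Phi_{z_1\cdots z_{k-1}}(y_k)\big).$$

By the chain rule, $p_i(\xi_k)$ is a minor of $D\Phi_{z_1\cdots z_{k-1}z_i}(y_k)$. It is nonzero for $k=i$. For $k>i$, the word $z_1\cdots z_{k-1}z_i$ has a suffix $z_iuz_i$, so the minor vanishes by Lemmas 1 and 2.

Hence $p_1,\dots,p_t$ are linearly independent, which gives $t\le(n\delta^{H_j}+1)^{n^2+n}$. Since $w$ has fewer than $(t+1)H_j$ letters, $T_{j+1}\le H_{j+1}$. Induction and (4) complete the proof. $\square$

## III. Optimality of the Settling-time Bound for Polynomial Discrete-time Systems

This section constructs systems that have a deadline but reach it very late. They are obtained from the following auxiliary objects.

**Definition 3** *(Terminating machine).* A machine with $d$ registers assigns to each of finitely many letters $a$ a polynomial update $G_a:\mathbb R^d\to\mathbb R^d$ and a polynomial guard $\gamma_a:\mathbb R^d\to\mathbb R$. A finite or infinite word $a(0)a(1)\cdots$ is accepted from $x(0)$ if $\gamma_{a(k)}(x(k))\ne0$ at every letter, where $x(k+1)=G_{a(k)}(x(k))$. The machine is terminating if it accepts no infinite word from any $x(0)\in\mathbb R^d$.

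Let $L(d,m)$ be the supremum of the lengths of words accepted by terminating machines with $d$ registers and $m$ letters. It is nondecreasing in both arguments, since one can add unused registers and letters with zero guard.

**Lemma 4.** *Consider a terminating machine whose guards have degree at most $\delta_1$ and whose updates have degree at most $\delta_2$. For an integer $\delta>\delta_1+\delta_2$, the maps*

$$F_a(x_0,x)=x_0^{\delta}\,\gamma_a(x/x_0)\,\big(1,\,G_a(x/x_0)\big)\tag{7}$$

*define a polynomial system (3) on $\mathbb R^{d+1}$. It has a deadline, which exceeds the length of every accepted word.*

**Proof.** Each coordinate of (7) is a polynomial divisible by $x_0$, so states with $x_0=0$ are sent to the origin. If $x_0\ne0$ and the guard vanishes at $x/x_0$, the next state is also zero. Otherwise the new $x_0$ is nonzero, and $x/x_0$ is updated by $G_a$. Thus a state with $x_0\ne0$ stays nonzero exactly along the words accepted from $x/x_0$. Every state therefore reaches the origin under every infinite word. Remark 1 and Theorem 1 give the deadline. $\square$

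In particular, a terminating machine accepts only finitely many words. The next lemma uses these words as the letters of a second machine.

**Lemma 5.** *Suppose that a terminating machine with $j$ registers and $m$ letters accepts at least $P$ words from some state $x^*$. Then $L(d+j+1,m+1)\ge L(d,P)$ for every $d$.*

**Proof.** Call this machine inner, with state $x$ and letters $1,\dots,m$. Take any terminating outer machine with state $X\in\mathbb R^d$ and $P$ letters. Add one register $c$ and one letter $0$.

A letter $a\ge1$ applies its inner guard and update to $x$, leaves $X$ unchanged, and sets $c\leftarrow(m+1)c+a$. Starting from $(x,c)=(x^*,0)$, the finitely many accepted inner words produce distinct values of $c$. Fix a surjection from these values to the outer letters.

The letter $0$ applies to $X$ the guard and update of the outer letter assigned to $c$, and resets $(x,c)$ to $(x^*,0)$. Lagrange interpolation in $c$ makes this guard and update polynomial.

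An infinite accepted word would contain infinitely many zeros, because the inner machine terminates. Each zero after the first executes an outer letter with nonzero guard, which contradicts termination of the outer machine. So the combined machine terminates. If the outer machine accepts a word from $X(0)$, the combined machine simulates it from $(X(0),x^*,0)$, using at least as many letters. $\square$

The following theorem matches the height and the order of the top entry in (5).

**Theorem 3.** *Let $h\ge0$ and $m\ge2$. There are polynomial systems (3) with $m$ unperturbed modes and finite deadlines satisfying*

$$K^*>\exp_h(m-2)\ \text{ on }\mathbb R^{2h+2},\qquad K^*>\exp_h\big(\lfloor(m-1)/3\rfloor^3\big)\ \text{ on }\mathbb R^{2h+3}.$$

**Proof.** Three machines are used.

The first has one register $p$ and letters $1,\dots,m$. The letter $a$ has guard $\prod_{b=a}^m(p-b)$ and sets $p\leftarrow a$. Accepted words are strictly increasing, and all $2^m$ such words are accepted from $p=0$. With Lemma 5, this gives

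$$L(1,m)\ge m,\qquad L(d+2,m+1)\ge L(d,2^m).\tag{8}$$

The second has registers $p,q$ and $3s$ letters $\alpha_i,\beta_i,\kappa_i$, $1\le i\le s$, identified with distinct integers. Each letter stores itself in $p$. Its guard contains the factor $p-b$ for each letter $b$ that may not precede it. The permitted consecutive pairs are

$$\alpha_i\beta_j,\qquad \beta_j\alpha_i,\qquad \beta_j\kappa_l,\qquad \kappa_l\alpha_i,\qquad \kappa_l\kappa_{l'}\ \ (l<l').$$

Choose polynomials $\psi_j$ with $\psi_j(\alpha_i)=(i-1)s+j$. Only the letters $\beta_j$ change $q$. The letter $\beta_j$ sets $q\leftarrow\psi_j(p)$, using the old value of $p$, and has the additional guard factor $\prod_{l=0}^{s^2}(q-\psi_j(p)-l)$.

An infinite accepted word would contain infinitely many letters $\beta_j$. From the second of them on, each puts $q$ in $\{1,\dots,s^2\}$. From the third on, each strictly increases $q$. Hence the machine terminates.

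Start from $(p,q)=(\kappa_1,0)$, list the $s^2$ pairs $\alpha_i\beta_j$ in lexicographic order, and follow each by any increasing word in the $\kappa_l$. This gives $2^{s^3}$ accepted words, the longest of length $s^2(s+2)$. The words $\varnothing$ and $\alpha_1$ are accepted as well. Therefore

$$L(2,3s)\ge s^3,\qquad L(d+3,3s+1)\ge L(d,2^{s^3}+2).\tag{9}$$

The third has one letter, five registers, guard $x_1$ and update $(x_2,\dots,x_5,0)$. It terminates and accepts six words from $(1,\dots,1)$. Therefore

$$L(d+6,2)\ge L(d,6).\tag{10}$$

We now show that

$$L(2h+1,m)\ge\exp_h(m-2).\tag{11}$$

For $m\ge3$, use induction on $h$. The case $h=0$ follows from (8), and the step is

$$L(2h+3,m)\ge L(2h+1,2^{m-1})\ge\exp_h(2^{m-1}-2)\ge\exp_{h+1}(m-2).$$

For $m=2$ and $h\ge3$, (10) gives the lower bound $\exp_{h-3}(4)=\exp_h(0)$. For $m=2$ and $h\le2$, one has $\exp_h(0)\le2\le L(1,2)$. This proves (11).

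Next let $s=\lfloor(m-1)/3\rfloor$. The bound $L(2h+2,m)\ge\exp_h(s^3)$ follows from (11) if $s=0$, and from (9) if $s\ge1$ and $h=0$. In the remaining cases,

$$L(2h+2,m)\ge L(2h-1,2^{s^3}+2)\ge\exp_{h-1}(2^{s^3})=\exp_h(s^3).$$

Lemma 4 completes the proof. $\square$

Interpolation gives these systems very high degree. The next theorem shows that a tower occurs already in degree two. Its proof adapts Stockmeyer's nested counters [17]. A guard can only demand that a polynomial be nonzero, so the equality tests of the counters are carried out by repeatedly squaring roots of unity.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $n$, some system*

$$y(k+1)=f(y(k))+\nu(k)Ay(k),\qquad\nu(k)\in\{-1,1\},\tag{12}$$

*on $\mathbb R^n$ has a finite deadline $K^*\ge\exp_{\lfloor n/C\rfloor}(1)$. Here $A$ is a real matrix, and $f$ is a real polynomial map of degree at most two with $f(0)=0$.*

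**Proof.** It suffices to obtain $K^*\ge\exp_J(1)$ in dimension $O(J)$ for each $J\ge1$, since surplus coordinates can be mapped to zero. The proof has three parts.

*Part 1: a machine of bounded degree.* Put $\lambda_1=2$ and $\lambda_{j+1}=2^{\lambda_j}-1$. By induction, $\lambda_{j+1}\ge\exp_j(1)+1$. Let $\zeta_j$ be a primitive $2^{\lambda_j}$-th root of unity.

The letters are the pairs $(i,b)$ with level $i\in\{1,\dots,J+1\}$ and bit $b\in\{0,1\}$. For each $j\le J$ there are four complex registers $(\omega,z,p,t)$, each stored as two real ones. With $\zeta=\zeta_j$, the letter $(i,b)$ acts on them as follows.

| Level | Guard factor | New $(\omega,z,p,t)$ |
|---|---|---|
| $i<j$ | $1$ | $(\omega,z,p,t)$ |
| $i=j$ | $1+\operatorname{Re}t$ | $(\omega^2,z\omega^b,p,t^2)$ |
| $i=j+1$ | $1-\operatorname{Re}z$ | $(\zeta,1,z,z\,\overline{\zeta p})$ |
| $i>j+1$ | $1$ | $(\zeta,1,1,\overline{\zeta p})$ |

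There are two further real registers $\eta_1,\eta_2$. A letter of level 1 has guard factor $\eta_1+\eta_2$ and replaces them by $(0,\eta_1)$. Any other letter has guard factor $(1-\eta_1)(1-\eta_2)$ and replaces them by $(1,\eta_1)$. The guard of a letter is the product of its factors.

Suppose that an infinite word is accepted. We prove the following statement by induction on $j\le J+1$.

$(S_j)$: Letters of level greater than $j$ occur infinitely often, and eventually exactly $\lambda_j$ letters of level $j$ lie between consecutive ones.

From the third position on, a letter has level greater than 1 exactly when its two predecessors have level 1. This gives $(S_1)$.

Assume $(S_j)$ with $j\le J$. After three letters of level greater than $j$, the four registers of index $j$ are $2^{\lambda_j}$-th roots of unity, and they remain so. Each further such letter sets $t=p_{\rm new}/(\zeta p_{\rm old})$. Eventually, the following $\lambda_j$ letters of level $j$ require

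$$t^{2^l}\ne-1,\qquad 0\le l<\lambda_j.$$

A root of unity of order $2^{l+1}$ satisfies $t^{2^l}=-1$, so this forces $t=1$. Thus, eventually, every letter of level greater than $j$ multiplies $p$ by $\zeta$. By the table, its level exceeds $j+1$ exactly when $p_{\rm new}=1$. This happens once in every $2^{\lambda_j}$ such letters, which is $(S_{j+1})$.

Since no letter has level greater than $J+1$, statement $(S_{J+1})$ is false. Hence the machine terminates.

To obtain a long accepted word, let $b_0,b_1,\dots$ be the binary digits of an integer $u$, least significant first. Define $E_j(u)$ for $0\le u<2^{\lambda_j}$ by $E_1(u)=(1,b_0)(1,b_1)$ and

$$E_{j+1}(u)=E_j(1)\,(j{+}1,b_0)\,E_j(2)\,(j{+}1,b_1)\cdots E_j(\lambda_{j+1})\,(j{+}1,b_{\lambda_{j+1}-1})\,E_j(0).$$

Read $E_{J+1}(0)$, starting with $(\omega,z,p,t)=(\zeta_j,1,1,1)$ for every $j$ and $(\eta_1,\eta_2)=(1,0)$. The letters of level greater than $j$ cut this word into blocks $E_j(u)$, where $u=1,2,\dots$ modulo $2^{\lambda_j}$. Each block leaves $z=\zeta_j^u$. It is followed by a letter of level $j+1$ if $u\ne0$, and by a higher letter or nothing if $u=0$. Hence every $t$ stays equal to 1 and no guard vanishes. The word is accepted and has at least $\lambda_{J+1}$ letters.

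*Part 2: two letters.* Number the above letters $1,\dots,q$, where $q=2J+2$, and write $x$ for the vector of real registers. Add registers $e\in\mathbb R^q$ and $\sigma\in\mathbb R$. The new letters are $0$ and $1$, both with guard $\sigma(e_1+\dots+e_q)$. The letter $1$ only sets $e\leftarrow(0,e_1,\dots,e_{q-1})$. The letter $0$ simultaneously sets

$$e\leftarrow(1,0,\dots,0),\qquad x\leftarrow\sum_ae_aG_a(x),\qquad\sigma\leftarrow\sum_ae_a\gamma_a(x).$$

Since $q$ consecutive ones give $e=0$, they cannot occur in an infinite accepted word. After its first zero, such a word would consist of blocks $1^{a-1}0$ with $a\le q$. Each block executes the old letter $a$, whose guard is tested through $\sigma$ at the next step. So the new machine terminates. From $e=(1,0,\dots,0)$ and $\sigma=1$, it accepts the encoding of $E_{J+1}(0)$.

Each old register has at most five distinct update polynomials, each of degree at most two and with a bounded number of monomials. Each $\gamma_a$ is a product of at most four affine functions. In each coordinate of the sum $\sum_ae_aG_a$, group the letters that give the same update. All new updates are then linear combinations of a total of $O(J)$ products of at most five affine functions.

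Apply Lemma 4 with $\delta=8$. This yields two maps $F_0,F_1$ on $\mathbb R^{n_0}$, with $n_0=O(J)$ and a finite deadline of at least $\exp_J(1)$. Their coordinates are linear combinations of $R=O(J)$ fixed products of eight linear forms.

*Part 3: degree two.* Use nine state blocks, $Y_0\in\mathbb R^{n_0}$ and $Y_1,\dots,Y_8\in\mathbb R^{n_0}\times\mathbb R^R$, updated as follows.

- The new $Y_1$ consists of $Y_0$ and the first factors of the $R$ products, evaluated at $Y_0$.
- For $2\le i\le8$, if $Y_{i-1}=(y,\pi)$, the new $Y_i$ keeps $y$ and multiplies each entry of $\pi$ by the corresponding $i$-th factor, evaluated at $y$.
- The new $Y_0$ is the linear function of $Y_8$ that assembles $F_a$ from the products, where $a$ is the current letter.

All updates have degree at most two and vanish at zero. The letter enters only a linear map, so the system has the form (12) with $\nu=2a-1$. The contents of the nine blocks circulate independently, and each full turn from $Y_0$ applies a freely chosen map $F_0$ or $F_1$. The deadline is therefore finite and at least that of Part 2. $\square$

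## IV. Fixed-time Stability for Stochastic Analytic Discrete-time Systems

Consider the stochastic DT system

$$y(k+1)=F(y(k),\nu(k)),\qquad y(0)=y_0\in\mathcal D,\tag{13}$$

with $\mathcal D$ as in Section II. The $\nu(k)$ are independent with common law $\mu$ on an open set $\mathcal V\subseteq\mathbb R^l$, and $F:\mathcal D\times\mathcal V\to\mathcal D$ is analytic with $F(0,\nu)=0$. This includes the model $F=f(y)+g(y)\nu$ of [5] with analytic $f$ and $g$. The settling time is $K(y_0)=\inf\{k:y(k)=0\}$.

**Definition 4** *(Fixed-time stability in probability [5]).* System (13) is fixed-time stable in probability if:

1. For all $\varepsilon,\rho>0$, one has $\mathbb P(\sup_k\|y(k)\|>\varepsilon)\le\rho$ whenever $\|y_0\|$ is small enough.
2. $\sup_{y_0\in\mathcal D}\mathbb E[K(y_0)]<\infty$.

The following theorem shows that, for analytic systems, this property follows from a very weak form of finite-time convergence.

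**Theorem 5.** *For any law $\mu$, the following are equivalent:*

1. *$\mathbb P(K(y_0)<\infty)>0$ for all $y_0$ in a set of positive measure.*
2. *For some $k\ge1$, the random map $y_0\mapsto y(k)$ is identically zero with probability $q>0$.*
3. *System (13) is fixed-time stable in probability.*

*In that case $\mathbb P(K(y_0)>jk)\le(1-q)^j$ for all $j\ge1$, and $\mathbb E[K(y_0)]\le k/q$, for every $y_0\in\mathcal D$.*

**Proof.** Clearly 3) implies 1). Assume 1). For some $k$, the set $\{y(k)=0\}$ has positive measure for the product of Lebesgue measure and $\mu^{\otimes k}$. By Fubini's theorem, with positive probability the analytic map $y_0\mapsto y(k)$ vanishes on a set of positive measure. Fact (Z) gives 2).

Assume 2). Disjoint blocks of $k$ noise values are independent. Hence, with probability at least $1-(1-q)^j$, all solutions are zero from time $jk$ on. This gives both estimates.

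Given $\varepsilon$ and $\rho$, choose $j$ with $(1-q)^j\le\rho/2$. For every noise realization, $\max_{i\le jk}\sup_{\|y_0\|\le\delta}\|y(i)\|$ tends to zero with $\delta$, by continuity. For small $\delta$, it thus exceeds $\varepsilon$ with probability at most $\rho/2$. This proves 3). $\square$

A hard time constraint requires more than a bound on the mean.

**Definition 5** *(Almost sure deadline).* The almost sure deadline of (13), if it exists, is the least $k$ such that $\mathbb P(y(k)=0)=1$ for every $y_0\in\mathcal D$.

**Definition 6** *(Noise with $m$ components).* The law $\mu$ has $m$ components if it can be written as $\mu=\sum_{a=1}^m\pi_a\mu_a$ with $\pi_a>0$, where $\mu_a$ is the law of $\varphi_a(\theta_a)$. Here $\theta_a$ has a density on a connected open set $U_a\subseteq\mathbb R^{l_a}$, and $\varphi_a:U_a\to\mathcal V$ is analytic. The case $l_a=0$ gives an atom.

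Recall that $N(n,m)$ is the supremum of the almost sure deadlines, over all systems (13) with $n$ states and $m$ noise components that have one. The main result can now be stated.

**Theorem 6.** *Let $\mu$ have $m$ components. The following are equivalent:*

1. *System (13) has an almost sure deadline.*
2. *For each $y_0$ in a set of positive measure, $K(y_0)$ is almost surely bounded by a constant, which may depend on $y_0$.*
3. *For every periodic sequence $a(k)$, the system driven by independent $\nu(k)$ with laws $\mu_{a(k)}$ reaches the origin with positive probability from a set of initial states of positive measure.*

*For $m=1$, these conditions are also equivalent to fixed-time stability in probability. Moreover,*

$$N(n,1)=n,\qquad N(1,m)=1,\qquad N(2,m)=m+1,$$

*and (1) and (2) hold for all $h\ge0$ and $m\ge2$. The lower bounds are realized by systems $F=f(y)+g(y)\nu$ with polynomial $f,g$ and zero-mean noise taking $m$ values.*

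**Proof.** Clearly 1) implies 2). Under 2), there is a single $k$ such that $y(k)=0$ almost surely for all $y_0$ in a set of positive measure. Every sequence of $k$ components has positive probability, so the same holds conditionally on each of them. This gives 3).

Assume 3), and consider (3) with $F_a(y,\theta)=F(y,\varphi_a(\theta))$. For every nonempty word $v$, the zero set of some $\Phi_{v^k}$ has positive measure for the product of Lebesgue measure and the laws of the $\theta_a$. These laws have densities, so the zero set has positive Lebesgue measure. By (Z), the system is periodically settling. Theorem 1 now gives 1) and all the upper bounds. For $m=1$, condition 3) is the first condition of Theorem 5.

For the lower bounds, take polynomial modes $F_1,\dots,F_m$ and set

$$f=\frac1m\sum_aF_a,\qquad g=[F_1\ \cdots\ F_m].$$

Let $\nu$ be uniform on the vectors $\mathbf e_a-\frac1m\mathbf 1\in\mathbb R^m$, where $\mathbf e_a$ is the $a$-th unit vector and $\mathbf 1$ is the vector of ones. Then $\nu$ has mean zero, and $f+g\nu=F_a$ at its $a$-th value. Every word has positive probability, so the almost sure deadline equals $K^*$. Theorem 3 gives the lower bounds in (1) and (2). The three exact values are attained by the nilpotent shift, the zero system, and the system obtained from (8) and Lemma 4. $\square$

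**Corollary 1.** *Let $\mu$ be arbitrary, let $\mathcal D=\mathbb R^n$, and let each $F(\cdot,\nu)$ be polynomial of degree at most $\delta\ge1$. An almost sure deadline exists if and only if every periodic sequence in the support of $\mu$ brings a set of initial states of positive measure to the origin. It is then at most $H_{n-1}$. For $\delta=2$ and a fair coin, it can be at least $\exp_{\lfloor n/C\rfloor}(1)$.*

**Proof.** By continuity in the noise, $y(k)$ vanishes almost surely exactly when it vanishes for all noise values in the support of $\mu$. Take these values as modes, and apply Remark 1 and Theorems 2 and 4. $\square$

**Remark 3.** The towers concern the worst case and not the mean. If a deadline exists, $n$ consecutive draws from one component bring the state to zero, by Theorem 1 for a single mode. Under a fair coin this gives $\mathbb E[K(y_0)]\le n2^n$. A bound on the mean therefore says very little about the hard deadline, even when one exists.

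**Remark 4.** For finitely many polynomial modes with rational coefficients, the existence of a deadline is decidable: one expands all $\Phi_w$ of the length allowed by Theorem 1. In contrast, Theorem 5 shows that fixed-time stability in probability for finitely many linear modes means that some product of their matrices is zero. This is undecidable already for $3\times3$ integer matrices [18].

**Remark 5.** The one-step inequality of [5] forces the next value of the Lyapunov function $V$ to be zero wherever $V$ is small enough. For continuous positive definite $V$, the dynamics must then vanish near the origin. By (Z), the only analytic systems it certifies are those that settle in one step. The results above therefore concern systems outside the reach of that condition.

## V. Example Illustration

**Example 1.** *(The noise law decides fixed-time stability)* On $\mathbb R^2$, let

$$F_-(y)=(y_2^2-y_1^2)\,(1,-1),\qquad F_+(y)=(y_2-y_1)\,(1,1),$$

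and $F(y,\nu)=\frac{1-\nu}2F_-(y)+\frac{1+\nu}2F_+(y)$. Both maps vanish on the image of $F_+$, and $F_-$ vanishes on its own image, while $F_+\circ F_-\not\equiv0$. For a fair coin $\nu=\pm1$, the deadline is therefore $3=N(2,2)$.

Now let $\nu$ be standard Gaussian, with the same mean and variance. If the first condition of Theorem 5 held, Theorem 6 and continuity would give $y(2)=0$ for all noise values. This contradicts $F_+\circ F_-\not\equiv0$. Hence, from almost every initial state, the solution almost surely never reaches the origin. The change of noise destroys the property itself, so no other Lyapunov function can restore it.

**Example 2.** *(Without a deadline, the mean has no universal bound)* Let a fair coin choose between the rotation $R$ of the plane by $\pi/(2q)$, where $q$ is a positive integer, and the orthogonal projection $\Pi$ onto the first axis. Since $\Pi R^q\Pi=0$, Theorem 5 gives fixed-time stability in probability. There is no deadline, because $R$ is invertible. From $(1,0)$, at least $q$ rotations must occur before the state can vanish. The mean settling time thus exceeds $q$, although $n=m=2$.

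**Example 3.** *(Smoothness is not enough)* Let $F:\mathbb R\to\mathbb R$ be infinitely differentiable, with $0\le F(y)\le\max\{y-1,0\}$ everywhere and $F(y)=y-2$ for $y\ge3$. Every solution reaches zero, but the settling time is unbounded. Multiplying $F$ by smooth cutoff functions gives arbitrarily large finite deadlines with $n=m=1$.

## VI. Conclusion

This paper characterized fixed-time convergence of analytic DT systems with a common equilibrium under switching and i.i.d. noise. Finite-time convergence with positive probability, from a set of positive measure, already implies fixed-time stability in probability. With finitely many modes or noise components, periodic sequences decide whether a hard deadline exists. The largest deadline is $n$ for one component and, for $n\ge2$, a tower of $\lfloor n/2\rfloor-1$ exponentials for two or more. The quadratic examples use roots of unity of very high order. Whether towers also occur in bounded degree with rational coefficients remains open, as does the computational complexity of deciding that a deadline exists.
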